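# On the Convergence of Sequential Credibility for Log-Concave Claims

Claude

*Autonomous unpublished manuscript*

**Abstract**

Landsman and Makov state that their Generalized Sequential Credibility formula converges almost surely to the fair premium. They assume a log-concave Location Dispersion Family with square-integrable shifted scores, and a suitably regular gain sequence. We give a short proof which uses one series of independent variables for each tolerance and direction, and no martingale or Lyapunov function. With the usual Robbins–Monro gains, it yields convergence if the score grows at most linearly in one direction, or if the estimates are truncated to a half-line or interval containing the premium. With a further condition on the gains, depending on the family, it yields convergence without any growth restriction or truncation. Some such condition is needed, since one of the original examples diverges with positive probability under the recommended gains.

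Key words: Sequential credibility, Stochastic approximation, Location Dispersion Family, Monotone score, Gain sequence

## 1 Introduction

The procedure of Robbins and Monro (1951) locates the root of an unknown regression function by correcting the current guess after each noisy observation. The corrections are weighted by positive constants $a_n$, the gain sequence, usually required to satisfy

$$\sum a_n=\infty,\qquad \sum a_n^2<\infty. \tag{1}$$

Landsman and Makov (1999a) observed that the linear credibility formula is a procedure of this kind, and proposed a nonlinear version for the Location Dispersion Family (LDF). Their Theorem 2 asserts that it converges almost surely to the fair premium. They do not list the regularity conditions on the gains, and refer elsewhere for proofs. We have not had access to the longer papers, Landsman and Makov (1999b, 1999c), so our comments concern the statement printed in (1999a).

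The standard convergence proofs evaluate the noise at the current estimate, which makes the noise terms dependent. Blum (1954), and Derman and Sacks (1959) in their short proof of the theorem of Dvoretzky (1956), combine convergence of the resulting martingale series with an argument about real sequences; see Vajjha *et al* (2022) for a recent account. Gladyshev (1965) and Robbins and Siegmund (1971) turn the squared error into a supermartingale. This is the shortest route known to us, and Sharia (2011) extends it to truncated procedures. Without truncation, the usual forms of these results require linear growth in both directions, which excludes log gamma claims. Karandikar, Rao and Vidyasagar (2025) work from a strong law of large numbers, under a contraction condition on the regression function.

Our purpose is to show that for the LDF the dependence can be avoided. The score is monotone. Hence, while the error exceeds $\varepsilon$, each correction is at most the correction that would be made if the error were exactly $\varepsilon$. These upper bounds are independent and have negative means. Apart from elementary facts, the proof needs only the following (Durrett (2019), Section 2.5).

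**Kolmogorov's criterion.** *If $\xi_n$ are independent, $E\xi_n=0$ and $\sum E\xi_n^2<\infty$, then $\sum\xi_n$ converges almost surely.*

The separate devices are not new. Huber (1964) proved consistency of non-recursive M-estimators by evaluating a monotone score at fixed points on either side of the root. Inequality (7) below has the form used by Dvoretzky and by Derman and Sacks. Adding the tail of a noise series to the estimate is a standard perturbation (see Kushner and Yin (1997)). Their combination removes the conditional expectations and the martingale convergence theorem, and also the growth condition on one of the two sides.

Section 2 contains the proof. Section 3 treats both possible readings of the unspecified regularity conditions. If they may depend on the claim family, the theorem of Landsman and Makov holds for every family it mentions (Theorem 2). If they mean (1) alone, it is false in that generality (Theorem 3), and Theorem 1 is a corrected version. Section 4 briefly treats the stepwise gain, for scores of linear growth.

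## 2 Location Dispersion Family

Fix $\lambda>0$. Given $\theta\in\mathbb R$, let the claims $x_1,x_2,\ldots$ be independent with density

$$f(x|\theta,\lambda)=a(\lambda)\exp(\lambda u(x-\theta)),\qquad x\in\mathbb R. \tag{2}$$

Throughout, $u:\mathbb R\to\mathbb R$ is concave. The original statement also allows convex $u$, but that case is empty: a convex function dominates an affine one, so (2) would not be integrable. We do not need $u''$. At a corner, $u'$ may be given any value between the one-sided derivatives.

The remaining assumption of Landsman and Makov is integrability of $u'^2$ with respect to (2). We understand it for each member of the family:

$$\int u'(x)^2f(x|\theta,\lambda)\,dx<\infty\qquad\text{for all }\theta\in\mathbb R. \tag{3}$$

Write $f=f(\cdot|0,\lambda)$. Since $f$ is integrable, the nonincreasing function $u'$ takes both signs, and so $f$ decays at least exponentially. Let $\mu_0(\lambda)$ be its mean. The fair premium is then $\mu=\theta+\mu_0(\lambda)$. Starting from any constant $\hat\mu_0$, the *Generalized Sequential Credibility formula* is

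$$\hat\mu_n=\hat\mu_{n-1}-a_n\lambda u'(x_n-\hat\mu_{n-1}+\mu_0(\lambda)). \tag{4}$$

We also allow *truncation*, in which the right side of (4) is replaced by the nearest point of a fixed closed interval containing $\mu$.

Put

$$Z_n=x_n-\theta,\qquad \Delta_n=\hat\mu_n-\mu,\qquad Y_n(t)=-\lambda u'(Z_n-t).$$

The random functions $Y_n$ are independent, identically distributed and nonincreasing. Condition (3) says exactly that $h(t)=EY_1(t)^2$ is finite for all $t$. Formula (4) becomes $\Delta_n=\Delta_{n-1}+a_nY_n(\Delta_{n-1})$. Truncation can only move this value towards zero, so in either case

$$\Delta_n\le\max\{0,\ \Delta_{n-1}+a_nY_n(\Delta_{n-1})\}. \tag{5}$$

**Theorem 1** *Let $u$ be concave and let (1) and (3) hold. Then, with or without truncation, $\hat\mu_n\to\mu$ almost surely on the event that $\{\hat\mu_n\}$ is bounded on at least one side. Moreover, $\hat\mu_n\to\mu$ with probability one in each of the following cases:*

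*(a) the procedure is truncated to an interval with at least one finite endpoint;*

*(b) $u'(x)=O(|x|)$ as $x\to+\infty$, or as $x\to-\infty$.*

**Proof.** Fix $\varepsilon>0$. We have $EY_1(0)=-\int f'=0$ and $Y_1(\varepsilon)\le Y_1(0)$. Equality cannot hold almost surely, because $f>0$ and the nonconstant monotone function $u'$ cannot be periodic almost everywhere. Thus $c=-EY_1(\varepsilon)>0$. By Kolmogorov's criterion,

$$r_n=\sum_{k>n}a_k(Y_k(\varepsilon)+c)\longrightarrow0\quad\text{a.s.} \tag{6}$$

Put $w_n=\Delta_n+r_n$. Define the overshoot $b_n$ to be $(\Delta_n-\varepsilon)^+$ if $\Delta_{n-1}<\varepsilon$, and $0$ otherwise. Then

$$w_n\le\max\{\varepsilon+b_n+r_n,\ \ w_{n-1}-ca_n\}. \tag{7}$$

For $\Delta_{n-1}<\varepsilon$ this holds by the definition of $b_n$. For $\Delta_{n-1}\ge\varepsilon$ it follows from (5), since $a_nY_n(\Delta_{n-1})\le a_nY_n(\varepsilon)=r_{n-1}-r_n-ca_n$.

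Suppose $b_n\to0$. After some index $N$ the first entry in (7) is at most $2\varepsilon$, so by induction

$$w_n\le\max\Big\{2\varepsilon,\ w_N-c\sum_{k=N+1}^na_k\Big\}.$$

Since $\sum a_k=\infty$, we obtain $\limsup\Delta_n\le2\varepsilon$.

It remains to bound the overshoot. By (5) and monotonicity,

$$b_n\le a_n|Y_n(-K)|\qquad\text{if }\Delta_{n-1}\ge-K. \tag{8}$$

Alternatively, suppose $u'(x)=O(x)$ at $+\infty$, so that $-\lambda u'(x)\le C(1+x)$ for $x\ge0$. Then $Y_n(t)\le C(1+|Z_n|+\varepsilon-t)$ for $t<\varepsilon$, and (5) gives

$$b_n\le Ca_n(1+|Z_n|)\qquad\text{once }Ca_n\le1. \tag{9}$$

The right sides of (8) and (9) tend to zero almost surely, because their squares have summable expectations. Let $K$ and $1/\varepsilon$ run through the positive integers. We conclude that $\limsup\Delta_n\le0$ almost surely on $\{\inf\Delta_n>-\infty\}$, and with probability one if $u'(x)=O(x)$ at $+\infty$.

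Now reflect the problem, changing the signs of the claims and estimates and replacing $u(x)$ by $u(-x)$. This gives $\liminf\Delta_n\ge0$ almost surely on $\{\sup\Delta_n<\infty\}$, and with probability one if $u'(x)=O(|x|)$ at $-\infty$. Each of the two conclusions supplies the bound required for the other, so either one implies $\Delta_n\to0$ almost surely. In case (a) a one-sided bound is automatic. $\square$

The theorem holds for each fixed $\theta$. By Fubini's theorem it also holds under any structure distribution, provided the truncation interval, if there is one, contains the possible premiums.

**Remark 1** The classical growth condition $h(t)\le C(1+t^2)$ implies (b), since $h(-x)\ge\lambda^2u'(x)^2P(Z_1\ge0)$ for large $x$. Also, when the fair premium is nonnegative, (a) shows that replacing negative estimates by zero secures convergence, however fast $u'$ grows.

### 2.1 Examples

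The following are the families considered by Landsman and Makov. In each, $u$ is concave and every shifted density decays fast enough for (3).

- **Log gamma**, $u(x)=x-e^x$. Here $u'$ is bounded at $-\infty$, so (b) applies. The classical growth condition fails, since $EY_1(t)=\lambda(e^{-t}-1)$.
- **Hyperbolic**, $u(x)=-\alpha\sqrt{1+x^2}+\beta x$ with $\alpha>|\beta|$. Here $u'$ is bounded, so (b) applies.
- **Log generalized inverse Gaussian**, $u(x)=\alpha x-\beta\cosh x$ with $\beta>0$. The truncated procedure is covered by (a), and the untruncated one by Theorems 2 and 3 below.
- **Exponential power**, $u(x)=-|x|^p$ with $p\ge1$. For $p\le2$, including the Laplace distribution, (b) applies. For $p>2$ the situation is that of the preceding example.

## 3 Regularity of the gain sequence

In this section there is no truncation. We first obtain the convergence theorem with no additional assumption on $u$. The proof is one more use of (7).

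**Theorem 2** *Let $u$ be concave and satisfy (3). There are numbers $\delta_N>0$, depending only on $u$ and $\lambda$, with the following property. If the gains satisfy (1) and*

$$\sum_{n>N}a_n^2\le\delta_N\qquad\text{for infinitely many }N, \tag{10}$$

*then (4) converges almost surely to $\mu$, for every $\theta$ and $\hat\mu_0$. Nonincreasing gain sequences satisfying (1) and (10) exist.*

**Proof.** Since $u'$ is locally bounded, there is a constant $M_N\ge2$ such that $|\Delta_N|\le M_N$ whenever $|\Delta_0|,a_1,\ldots,a_N,|Z_1|,\ldots,|Z_N|$ are all at most $N$. Put

$$K_N=M_N+2,\qquad \delta_N=\frac1{N\,(h(K_N)+h(-K_N))}.$$

Let $A_N$ be the event that $|Z_n|\le N$ for all $n\le N$ and $a_n|Y_n(\pm K_N)|\le1$ for all $n>N$. For $N$ as in (10), Chebyshev's inequality gives $P(A_N^c)\le(EZ_1^2+1)/N$. Hence $\limsup P(A_N)=1$, and almost surely infinitely many $A_N$ occur.

Take $\varepsilon=1$ in the proof of Theorem 1, and let $\tilde r_n$ and $\tilde w_n=-\Delta_n+\tilde r_n$ belong to the reflected problem. On almost every path we can choose $N$ such that $A_N$ occurs, $N\ge\max\{|\Delta_0|,\sup a_n\}$, and $|r_n|,|\tilde r_n|\le1$ for all $n\ge N$.

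We claim that $w_n,\tilde w_n\le M_N+1$ for all $n\ge N$. This is true at $N$. If it is true at $n-1$, then $|\Delta_{n-1}|\le K_N$. So $b_n\le1$ by (8), and (7) gives $w_n\le\max\{3,w_{n-1}\}\le M_N+1$. The same applies to $\tilde w_n$. Thus $\{\Delta_n\}$ is bounded, and Theorem 1 gives convergence.

To construct the gains, start with $a_1=1$ and $L_0=1$. At stage $j\ge1$, when $N$ gains have been defined, append $L_j$ gains equal to $1/L_j$, where $L_j\ge\max\{2L_{j-1},2/\delta_N\}$ is an integer. Each block sums to $1$, and $\sum_{n>N}a_n^2\le2/L_j\le\delta_N$. $\square$

Condition (10) can force very small gains. The sequence recommended by Landsman and Makov is instead

$$a_n^*=\frac{R_0}{n\kappa R_0+1}, \tag{11}$$

with constants $R_0,\kappa>0$. It satisfies (1), so Theorem 1 applies to it. The next result shows that for these gains the growth allowed in (b) cannot be enlarged by more than a logarithmic factor.

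Instability under fast growth is a familiar reason for truncation (see Andradóttir (1995) and Sharia (2011)). Our argument, one large observation followed by moderate ones, follows the pattern used for Euler schemes by Hutzenthaler, Jentzen and Kloeden (2011).

**Theorem 3** *Let $u$ be concave, with $|u'(x)|/(|x|\ln|x|)\to\infty$ as $|x|\to\infty$, and let $\gamma=\inf na_n>0$. Then, for every $\theta$ and $\hat\mu_0$, the sequence (4) satisfies $|\hat\mu_n|\to\infty$ with positive probability.*

**Proof.** Choose $K>\max\{4,2E|Z_1|\}$ such that $\lambda|u'(x)|\ge(6/\gamma)|x|\log_2|x|$ for $|x|\ge K$. The event $\{|\Delta_1|\ge2K\}$ has positive probability, since $f>0$ and $|u'(x)|\to\infty$. It is independent of the event that $|Z_n|\le2^{n-2}K$ for all $n\ge2$. By Markov's inequality, the latter has probability at least $1-2E|Z_1|/K>0$.

Suppose both events occur, and that $|\Delta_{n-1}|\ge2^{n-1}K$ for some $n\ge2$. Then $|Z_n-\Delta_{n-1}|\ge|\Delta_{n-1}|/2\ge\max\{K,2^n\}$, so

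$$a_n|Y_n(\Delta_{n-1})|\ge\frac\gamma n\cdot\frac6\gamma\cdot\frac{|\Delta_{n-1}|}2\cdot n=3|\Delta_{n-1}|.$$

Hence $|\Delta_n|\ge2|\Delta_{n-1}|$. By induction, $|\Delta_n|\ge2^nK$ for all $n\ge1$. $\square$

**Remark 2** The log generalized inverse Gaussian family satisfies every assumption on $u$ in Theorem 2 of Landsman and Makov (1999a). With the gains (11) it also satisfies those of Theorem 3. Thus (1) alone does not suffice in their statement. We leave open the behaviour under (11) of scores covered by neither (b) nor Theorem 3.

## 4 Optimal stepwise gain sequence

Now let $\theta$ have a structure distribution, and suppose the Bayes risk $R=E\Delta_{n-1}^2$ is finite. Let $R_n(a)$ be the Bayes risk after step (4) with gain $a\ge0$.

Theorem 5 of Landsman and Makov (1999a) concerns the gain $R/(1+\kappa R)$, where $\kappa=Eu''(Z_1)^2/Eu'(Z_1)^2$. It states that, up to $O(R^2)$, this gain minimizes the risk and equals the resulting risk. Iterating the map $R\mapsto R/(1+\kappa R)$ gives (11). Under linear growth the assertion needs no Taylor expansion.

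**Theorem 4** *Let $u$ be concave, with $u'(x)=O(|x|)$ in both directions. For any fixed $\kappa>0$, the gain $a^\circ=R/(1+\kappa R)$ satisfies*

$$R_n(a^\circ)=\inf_{a\ge0}R_n(a)+O(R^2)=\frac R{1+\kappa R}+O(R^2),$$

*with constants depending only on $u$, $\lambda$ and $\kappa$.*

**Proof.** Let $h_0>0$ be the smaller of the second moments of $Y_1(0)^+$ and $Y_1(0)^-$. Monotonicity and linear growth give $h_0\le h(t)\le C(1+t^2)$.

Put $g(t)=EY_1(t)=-\lambda\int u'(x)f(x+t)\,dx$. It is nonincreasing and vanishes at $0$. Since $f'=\lambda u'f$ almost everywhere, Fubini's theorem gives

$$g(t)=-\int_0^tE[Y_1(s)Y_1(0)]\,ds.$$

Apply the Cauchy–Schwarz inequality to this formula for $|t|\le1$, and use $|g|\le\sqrt h$ for $|t|>1$. After enlarging $C$, we obtain $-Ct^2\le tg(t)\le0$ for all $t$.

Since $Z_n$ is independent of $\Delta_{n-1}$,

$$R_n(a)=R+2aE[\Delta_{n-1}g(\Delta_{n-1})]+a^2Eh(\Delta_{n-1}).$$

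Therefore

$$R-\frac{C^2R^2}{h_0}\le R-2CaR+h_0a^2\le R_n(a)\le R+Ca^2(1+R).$$

Finally, $(a^\circ)^2(1+R)\le\max\{1,1/\kappa\}R^2$ and $0\le R-a^\circ\le\kappa R^2$. So $R_n(a^\circ)$, $\inf_aR_n(a)$ and $a^\circ$ are all $R+O(R^2)$. $\square$

**Remark 3** Optimality to this order does not single out a value of $\kappa$. Nor can the growth assumption simply be dropped. For log gamma claims, $\Delta_1=\Delta_0+a\lambda(e^{Z_1-\Delta_0}-1)$. Take a Student structure distribution of finite, arbitrarily small variance, and start from the collective premium. Then $Ee^{-2\Delta_0}=\infty$, so $R_1(a)=\infty$ for every $a>0$, although Theorem 1 still gives almost sure convergence.
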